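# A Three-Series Theorem for Stochastic Quasi-Newton Methods on Linear Least-squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which eigenvalue bounds make the stochastic quasi-Newton method for linear least squares converge almost surely. The gain matrices may depend on the past in any way, and their condition numbers may be unbounded. The answer is given by three series that involve only the bounds and the law of the sketch. If the series conditions hold, the method is consistent on every problem. If they fail, almost every problem admits gains within the bounds for which it is not. The theorem covers arbitrary bounds when the squared norm of the sketch has a moment of order 4/3, and this exponent cannot be lowered. For a nonincreasing upper bound, no additional moment is needed. The consistency theorem of Chung, Chung, Slagel and Tenorio is a special case of our sufficient condition.

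**Keywords:** stochastic approximation, stochastic quasi-Newton, least-squares, almost sure convergence, matrix gains.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $m>n\ge2$, have rank $n$, and let $b\in\mathbb R^m$. We consider the computation of
$$\hat x=\arg\min_x\tfrac12\|Ax-b\|^2$$
when the data are seen only through sketches $W_k^\top A$ and $W_k^\top b$. The $W_k$ are independent copies of a random matrix $W\in\mathbb R^{m\times\ell}$, $\ell<m$, with $\mathbb E\,WW^\top=\beta I$ and $\beta>0$. The stochastic quasi-Newton method of Chung, Chung, Slagel and Tenorio [3] is
$$x_k=x_{k-1}-G_kA^\top W_kW_k^\top(Ax_{k-1}-b),\qquad G_k=\alpha_kB_k. \tag{1}$$
Here $\alpha_k$ is a step size and $B_k$ is a symmetric positive definite matrix determined by $W_1,\dots,W_{k-1}$. Their Theorem 3.2 gives $x_k\to\hat x$ almost surely (a.s.) provided that
$$\mathbb E\|WW^\top\|^2<\infty,\qquad \|B_k\|\le B,\qquad \sum_k\alpha_k^2<\infty,\qquad \sum_k\lambda_{\min}(G_k)=\infty\ \text{ a.s.}\tag{2}$$

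Our main contribution is a necessary and sufficient replacement for conditions of this kind. Suppose that the spectrum of the gain $G_k$ is confined to $[a_k,u_k]$. Theorem 3.3 decides, by three series, whether these bounds guarantee consistency. For example, take a bounded or Gaussian sketch and a nonincreasing $u_k$. Then the bounds guarantee consistency if and only if
$$\sum_k a_k=\infty,\qquad u_k\log k\to0,\qquad u_k^2=o(a_k)\ \text{ in the averaged sense of (5) below}.$$
The last condition may hold arbitrarily slowly. The sufficient part, Theorem 3.2, also permits random lower bounds, singular gains and a weak dependence on the current sketch. It contains (2) as a special case.

For matrix gains, almost sure convergence with uniformly bounded spectra of $B_k$ was proved in [13]. The closest result we know is that of Leluc and Portier [8]. They allow unbounded $B_k$ and require, in our notation, finite variance, $\sum a_k=\infty$ and $\sum u_k^2<\infty$. Godichon-Baggioni and Tarrago [4] bound the expected error under polynomial eigenvalue bounds, and the ratio $u_k^2/a_k$ appears in their rates. More is known for scalar gains. Necessary and sufficient conditions on the noise path are given in [9, 14], and Li [9] shows that steps $k^{-1/p}$ require exactly a $p$-th moment of i.i.d. noise. Steps of order $o(1/\log k)$ are treated in [1], and recent moment conditions appear in [6, 11]. These works cover nonlinear problems, which we do not. However, the scalar criteria do not settle the matrix case. A matrix gain can inject noise at scale $u_k$ while reducing the error only at scale $a_k$, and it can choose its directions after seeing the error. To our knowledge, no characterization was available in this setting.

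Section 2 fixes the setting. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are in Section 6.

## 2 Stochastic quasi-Newton with eigenvalue bounds

Rescaling $W$ and $\alpha_k$, we take $\beta=1$. Put
$$Y_k=W_kW_k^\top,\qquad Z_k=Y_k-I,\qquad R_k=\operatorname{tr}Y_k=\|W_k\|_F^2 .$$
We drop the index for a generic copy, so that $\mathbb EZ=0$ and $\mathbb ER=m$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $r_k=Ax_k-b$ and $\hat r=A\hat x-b$, and recall that $A^\top\hat r=0$.

**Choice of $\{G_k\}$.** Let $\mathcal F_k=\sigma(W_1,\dots,W_k)$. A sequence is *predictable* if its $k$-th term is $\mathcal F_{k-1}$-measurable. Given deterministic bounds $0<a_k\le u_k$, a gain sequence is *admissible* if it is predictable and symmetric, and
$$a_kI\preceq G_k\preceq u_kI .$$
A full-rank problem $(A,b)$ is *safe* for these bounds if $x_k\to\hat x$ a.s. for every $x_0$ and every admissible gain sequence.

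**Distribution of $W$.** For sufficiency we assume
$$\mathbb ER^{4/3}<\infty\quad\text{or}\quad\{u_k\}\text{ is nonincreasing}. \tag{M}$$
The moment condition in (2) is $\mathbb ER^2<\infty$, which implies (M). The sparse random, Kaczmarz and sparse Rademacher sketches of [3] are all bounded.

**Choice of blocks.** We group the iterations into deterministic blocks $\Lambda_j=\{k_{j-1}+1,\dots,k_j\}$, where $0=k_0<k_1<\cdots$. If
$$\sum_ka_k=\infty, \tag{S1}$$
the *natural blocks* are obtained by taking $k_j$ to be the first index with $\sum_{\Lambda_j}a_k\ge1$.

## 3 Theoretical results

We first record the classical inequalities used in the proofs.

**Theorem 3.1 (Classical inequalities).** *Let $\xi_1,\dots,\xi_N$ be independent real random variables with partial sums $S_i$, and let $t>0$.*

1. *(Etemadi; [2, Theorem 22.5].) $\mathbb P(\max_i|S_i|\ge3t)\le3\max_i\mathbb P(|S_i|\ge t)$.*
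2. *(Rosenthal [12].) For $q\ge2$, $\ \mathbb E|S_N-\mathbb ES_N|^q\le C_q\big[(\sum\mathbb E\xi_i^2)^{q/2}+\sum\mathbb E|\xi_i|^q\big]$.*
3. *(Contraction; [7, Theorem 4.4].) For independent fair signs $\sigma_i$, real numbers $y_i$ and $|c_i|\le1$, $\ \mathbb P(|\sum\sigma_ic_iy_i|>t)\le2\,\mathbb P(|\sum\sigma_iy_i|>t)$.*
4. *(Ville.) A nonnegative supermartingale started at $1$ ever exceeds $t$ with probability at most $1/t$.*

Given blocks and positive numbers $u_k$, let $\mathcal T_j$ be the set of deterministic weights $(g_k)_{k\in\Lambda_j}$ with $0\le g_k\le u_k$ and $\sum g_k\le1$. The other two series conditions are that, for every $\varepsilon>0$,
$$\sum_j\mathbb P\Big(\sum_{k\in\Lambda_j}u_k^2R_k^2>\varepsilon\Big)<\infty, \tag{S2}$$
$$\sum_j\ \sup_{g\in\mathcal T_j}\mathbb P\Big(\Big\|\sum_{k\in\Lambda_j}g_kZ_k\Big\|>\varepsilon\Big)<\infty. \tag{S3}$$
Both concern sums of independent variables with deterministic coefficients. Neither involves the iteration or the problem.

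Different blocks are independent. By the two Borel–Cantelli lemmas, (S2) is therefore equivalent to
$$\sum_{\Lambda_j}u_k^2R_k^2\to0\quad\text{a.s.}\tag{3}$$
Likewise, by choosing nearly maximizing weights in each block, (S3) is equivalent to
$$\sum_{\Lambda_j}g_kZ_k\to0\ \text{ a.s. for all deterministic }g_k\in[0,u_k]\text{ with }\sup_j\sum_{\Lambda_j}g_k<\infty. \tag{4}$$

**Theorem 3.2 (Consistency).** *Assume (M), and assume (S2) and (S3) for some choice of blocks. Let $\{G_k\}$ be predictable, symmetric and positive semidefinite, with $\|G_k\|\le u_k$. Then, for every full-rank problem and every $x_0$:*

*(i) $x_k\to\hat x$ a.s. on the event $\{\liminf_j\sum_{\Lambda_j}\lambda_{\min}(G_k)>0\}$.*

*(ii) The same conclusion holds if (1) is run with gain $G_k+E_k$, where $E_k$ is any $\mathcal F_k$-measurable matrix with $\sum_{\Lambda_j}\|E_k\|R_k\to0$ a.s.*

Our main result is that these conditions cannot be weakened.

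**Theorem 3.3 (Three-series theorem).** *Let $0<a_k\le u_k$ and assume (M). The following are equivalent.*

*(i) (S1) holds, and (S2) and (S3) hold for the natural blocks.*

*(ii) Every full-rank problem is safe.*

*(iii) The safe problems are not contained in a Lebesgue null subset of $\mathbb R^{m\times n}\times\mathbb R^m$.*

*The implication (iii)$\Rightarrow$(i) holds without (M).*

In common cases the series can be evaluated. For the natural blocks, consider the condition
$$\sum_{k\in\Lambda_j}u_k^2\to0. \tag{5}$$
It holds if $u_k^2=o(a_k)$, and it fails if $\liminf u_k^2/a_k>0$.

**Corollary 3.4 (Explicit criteria).** *Assume (S1) and use the natural blocks.*

*(i) Let $\mathbb Ee^{cR}<\infty$ for some $c>0$, and let $u_k$ be nonincreasing. Then (S2) and (S3) both hold if and only if (5) holds and $u_k\log k\to0$.*

*(ii) Let $u_k\asymp k^{-s}$ with $0<s\le1$. Then (S2) and (S3) both hold if and only if (5) holds and $\mathbb ER^{1/s}<\infty$. For the "if" part, $u_k=O(k^{-s})$ is enough.*

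Finally, the exponent in (M) is optimal.

**Proposition 3.5.** *For $m=3$, $n=2$, $\ell=1$, there are a sketch with $\mathbb ER^p<\infty$ for all $0<p<4/3$, bounds satisfying (S1)–(S3), a full-rank problem, and deterministic admissible gains such that $\mathbb P(x_k\to\hat x)=0$ for every $x_0$.*

To recover the convergence theorem of [3], assume (2) and set $u_k=B\alpha_k$. Since $\sum\lambda_{\min}(G_k)=\infty$ a.s., we can choose $k_j$ inductively so that $\mathbb P(\sum_{\Lambda_j}\lambda_{\min}(G_k)<1)\le2^{-j}$. The event in Theorem 3.2(i) then has probability one. Conditions (S2) and (S3) follow from $\sum_ku_k^2\,\mathbb ER^2<\infty$ by the inequalities of Markov and Chebyshev.

## 4 Examples

**Example 1 (Power laws).** Let $a_k=k^{-t}$ and $u_k=k^{-s}$ with $0<s\le t\le1$. Every full-rank problem is safe if and only if
$$t<2s\qquad\text{and}\qquad\mathbb E\|W\|^{2/s}<\infty .$$
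The conditions of [3, 8] require $s>1/2$ and finite variance.

**Example 2 (Growth of $B_k$).** Let $\alpha_k=1/k$, $\mathbb ER^2<\infty$ and $I\preceq B_k\preceq\gamma_kI$. Every deterministic $\gamma_k=o(\sqrt k)$ guarantees consistency. For $\gamma_k=\max(1,c\sqrt k)$, with any $c>0$, almost no problem is safe. By comparison, [3] needs bounded $\gamma_k$, and square summability excludes $\gamma_k\sim\sqrt{k/\log k}$.

**Example 3 (Use of the current sketch).** The inverse Hessian approximation in [3] is built from
$$\widetilde B_k=\lambda_2I+k\Big(\lambda_1I+\sum_{i\le k}A^\top Y_iA\Big)^{-1},\qquad\lambda_1>0,\ \lambda_2\ge0 .$$
It involves $W_k$, so it need not be predictable. By the strong law, $\widetilde B_k\to B_\infty=\lambda_2I+(A^\top A)^{-1}$ a.s. Take $G_k=B_\infty/k$ and $E_k=(\widetilde B_k-B_\infty)/k$. Corollary 3.4(ii) with $s=1$ gives (S2) and (S3), and (4) shows that $\sum_{\Lambda_j}R_k/k$ is a.s. bounded. Theorem 3.2(ii) thus gives consistency for the gain $\widetilde B_k/k$. No cap on $\|\widetilde B_k\|$ and no additional moment is needed.

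## 5 Conclusions

Under (M), three series decide whether given eigenvalue bounds guarantee consistency of the stochastic quasi-Newton method. The upper bounds need not be square summable. Their squares must instead be negligible, on average, relative to the lower bounds. The characterization concerns all gains within the bounds, so a particular gain sequence may still converge when the series conditions fail. Without (M) the three conditions remain necessary, and Proposition 3.5 shows that a further condition would be needed.

## 6 Appendix

Below, $C$ denotes a constant independent of $j$ and $k$. Random $o(1)$ terms tend to zero a.s., and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$.

### 6.1 Two lemmas

Assume (S2). For $0<\delta\le1$, let
$$\chi_k^\delta=\mathbb I\{u_kR_k\le\delta\},\qquad\Sigma_k^\delta=\mathbb E\,\chi^\delta_kY_k,\qquad\Sigma_k=\Sigma_k^1 .$$
By (3), $u_kR_k\to0$ a.s. Hence
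$$u_k\to0,\qquad\Sigma_k^\delta\to I,\qquad\sum_k\mathbb P(u_kR>\delta)<\infty. \tag{6}$$
We also have
$$\nu_j:=\sum_{\Lambda_j}u_k^2\,\mathbb E\chi_k^\delta R_k^2\to0,\qquad\sum_{\Lambda_j}u_k^2\to0. \tag{7}$$
Indeed, $e^{-x}\le1-x/2$ on $[0,1]$ gives $\mathbb E\exp(-\sum_{\Lambda_j}\chi_k^\delta u_k^2R_k^2)\le e^{-\nu_j/2}$, and the left side tends to $1$ by (3). The second limit follows because $\liminf_k\mathbb E\chi_k^\delta R_k^2\ge m^2$.

Fix one position in an $m\times m$ matrix, and write $[N]$ for the entry of $N$ at that position. Put $X_k=[\chi_k^\delta Y_k-\Sigma_k^\delta]$. These variables are independent and centered, with $|u_kX_k|\le2\delta$ and $|X_k|\le R_k+1$.

The first lemma extracts exponential moment bounds from (S3). The use of one exponential parameter per block follows Nagaev's treatment of the strong law [10]. The restarting argument is that of Kahane and Hoffmann-Jørgensen; see [7].

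**Lemma 6.1.** *Assume (S2), (S3) and $\mathbb E|[Z]|>0$. Let*
$$0<\eta\le\min(1,\mathbb E|[Z]|/4),\qquad0<\varepsilon\le1/2,\qquad0<\delta\le\eta\varepsilon/20 .$$
*There are $\theta_j>0$ with $\sum_je^{-10\delta\theta_j}<\infty$ such that, for large $j$, the set*
$$D_j=\{k\in\Lambda_j:\ \mathbb E\cosh(\theta_ju_kX_k)>1+\eta\theta_ju_k\}$$
*satisfies $\sum_{D_j}u_k\le2\varepsilon$. Moreover, for large $j$, $\theta_ju_k\le1/(2\eta)$ on $\Lambda_j\setminus D_j$.*

*Proof.* Call $J\subset\Lambda_j$ *light* if $\sum_Ju_k\le1$, and write $S_J=\sum_Ju_kX_k$. Let $\pi_j$ be the maximum of $\mathbb P(|S_J|\ge\delta)$ over light sets. If $\chi_k^\delta=1$ throughout $\Lambda_j$, then $S_J$ differs from $\sum_Ju_k[Z_k]$ by at most $\max_{\Lambda_j}\|I-\Sigma_k^\delta\|$, which tends to zero. So (6) and (S3) give $\sum\pi_j<\infty$.

Set $\rho_j=3\pi_j+2^{-j}$. We consider only $j$ large enough that $\rho_j\le1/4$, and define $\theta_j$ by $e^{-10\delta\theta_j}=\rho_j$.

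Add the terms of a light sum in order, and restart whenever the sum has moved by at least $3\delta$ since the last restart. Each such move is smaller than $5\delta$. By independence and Etemadi's inequality, each further restart has conditional probability at most $\rho_j$. Thus $\mathbb P(|S_J|\ge5\delta i)\le\rho_j^i$ for $i\ge0$, and
$$\mathbb Ee^{\theta_j|S_J|}\le\sum_{i\ge0}\rho_j^{-(i+1)/2}\rho_j^{\,i}\le2\rho_j^{-1/2}\le e^{10\delta\theta_j}. \tag{8}$$

For large $k$ we have $\mathbb E|X_k|\ge2\eta$ and $u_k\le1/2$. Let $k\in D_j$ and $t=\theta_ju_k$. If $\eta t\le1$, then $\log\mathbb E\cosh(tX_k)\ge\log(1+\eta t)\ge\eta t/2$. If $\eta t>1$, Jensen's inequality gives $\log\mathbb E\cosh(tX_k)\ge2\eta t-\log2\ge\eta t/2$. In both cases there is a sign $\sigma$ with $\mathbb Ee^{\sigma tX_k}\ge e^{\eta t/2}$.

Suppose $\sum_{D_j}u_k>2\varepsilon$. Then some light set $J\subset D_j$ has a common sign $\sigma$ and $\sum_Ju_k>\varepsilon$. Independence gives $\mathbb Ee^{\sigma\theta_jS_J}>e^{\eta\varepsilon\theta_j/2}\ge e^{10\delta\theta_j}$, contradicting (8).

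Finally, for $k\notin D_j$ and $t=\theta_ju_k$, we have $2\eta^2t^2\le t^2\mathbb EX_k^2/2\le\eta t$. This gives the last claim. ∎

The second lemma bounds the noise by a small multiple of a quadratic term, which the descent of the method will absorb. Absorbing a martingale's variance in this way is familiar from high-probability analyses of stochastic gradient descent, e.g. [5].

**Lemma 6.2.** *Assume (S2) and (S3). Let $U_k$ be predictable $m\times m$ matrices with $\|U_k\|_F\le Cu_k$. For every $\eta>0$,*
$$\limsup_j\ \max_{s\le t\text{ in }\Lambda_j}\ \sum_{k=s}^t\Big(\langle U_k,Y_k-\Sigma_k\rangle-2\eta\frac{\|U_k\|_F^2}{u_k}\Big)\le0\quad\text{a.s.}$$

*Proof.* By scaling we may take $C=1$. It suffices to treat one entry, $[U_k]=u_kv_k$ with $|v_k|\le1$. If $[Z]=0$ a.s., then $|[Y_k-\Sigma_k]|\le\mathbb P(u_kR>1)$, and (6) gives the claim.

Otherwise, decrease $\eta$ so that Lemma 6.1 applies. Fix $0<\varepsilon\le1/2$ and let $\delta=\eta\varepsilon/20$. Eventually $\chi_k^\delta=1$, and $u_k\|\Sigma_k-\Sigma_k^\delta\|\le\mathbb P(u_kR>\delta)$ is summable. We may therefore replace $[Y_k-\Sigma_k]$ by $X_k$.

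For the indices in $D_j$, apply (4) with $g_k=u_k\mathbb I\{k\in D_j\}$ and take traces. This gives
$$\limsup_j\sum_{D_j}u_k|X_k|\le\limsup_j\sum_{D_j}u_k(R_k+1)\le2\varepsilon(m+1)\quad\text{a.s.}\tag{9}$$

For the other indices, put $\xi_k=u_kv_kX_k\mathbb I\{k\notin D_j\}$. We use $e^x-1-x\le2(\cosh x-1)$ and, for $|v|\le1$, $\cosh(vx)-1\le v^2(\cosh x-1)$. These give
$$\mathbb E(e^{\theta_j\xi_k}\mid\mathcal F_{k-1})\le\exp(2\eta\theta_ju_kv_k^2),\qquad k\in\Lambda_j. \tag{10}$$

Let $M_t=\sum_{k_{j-1}<k\le t}\xi_k$ and $\tau_0=k_{j-1}$. Let $\tau_{i+1}$ be the first $t>\tau_i$ in $\Lambda_j$ with $|M_t-M_{\tau_i}|\ge\varepsilon$, or $\infty$ if there is none. Orthogonality of martingale increments gives
$$\varepsilon^2\sum_{i\ge1}\mathbb P(\tau_i<\infty)\le\mathbb EM_{k_j}^2\le\nu_j .$$
By (7), $\sum_{i\ge0}\mathbb P(\tau_i<\infty)\le2$ for large $j$. Using (10), apply Ville's inequality conditionally at each finite $\tau_i$. Outside an event of probability at most $2e^{-\varepsilon\theta_j}$, we obtain
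$$\sum_{\tau_i<k\le t}(\xi_k-2\eta u_kv_k^2)\le\varepsilon\qquad\text{for all }i\text{ and all }t\in\Lambda_j. \tag{11}$$
Since $\varepsilon\ge10\delta$, these probabilities are summable. So (11) holds a.s. for all large $j$.

Given $s\le t$ in $\Lambda_j$, choose $i$ with $\tau_i\le s-1<\tau_{i+1}$, and let $t'=\min(t,\tau_{i+1})$. Then $|M_{t'}-M_{s-1}|\le2\varepsilon+2\delta\le3\varepsilon$. The indices in $(t',t]$, if any, are covered by (11). Together with (9), the upper limit for this entry is at most $(2m+6)\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

### 6.2 Proof of Theorem 3.2

We prove (ii), which contains (i). Let $H_k=I$ if $\mathbb ER^{4/3}<\infty$, and $H_k=\Sigma_k$ otherwise. We claim that
$$H_k\to I,\qquad\sum_k\|H_{k+1}-H_k\|<\infty,\qquad\sum_{\Lambda_j}u_k\|\Sigma_k-H_k\|^2\to0. \tag{12}$$
In the first case, put $P_k=\mathbb P(u_kR>1)$. Hölder's inequality gives $\|I-\Sigma_k\|\le\mathbb E(R\,\mathbb I\{u_kR>1\})\le CP_k^{1/4}$. Hence
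$$u_k\|I-\Sigma_k\|^2\le Cu_kP_k^{1/2}\le C(u_k^2+P_k),$$
and (6) and (7) apply. In the second case $u_k$ is nonincreasing. Then $\Sigma_k$ increases to $I$ in the semidefinite order, so $\sum\|\Sigma_{k+1}-\Sigma_k\|\le\operatorname{tr}I$. This proves (12).

We consider only $k$ large enough that $I/2\preceq H_k\preceq I$. Define
$$V_k=\log(1+r_k^\top H_{k+1}r_k).$$
With $r=r_{k-1}$, $K=AG_kA^\top$ and $N=1+r^\top H_kr$, introduce the predictable quantities
$$d_k=\frac{r^\top H_kKH_kr}{N},\qquad U_k=-\frac{2KH_krr^\top}{N}.$$
Since $K^2\preceq\|A\|^2u_kK$ and $\|r\|^2\le2N$,
$$0\le d_k\le\|A\|^2u_k,\qquad\|U_k\|_F^2\le8\|A\|^2u_kd_k,\qquad\langle U_k,H_k\rangle=-2d_k. \tag{13}$$
We have $r_k=r-KY_kr-AE_kA^\top Y_kr$. Expanding the quadratic form and using concavity of the logarithm gives
$$V_k-V_{k-1}\le\langle U_k,Y_k\rangle+C\big(u_k^2R_k^2+\|E_k\|R_k+\|E_k\|^2R_k^2+\|H_{k+1}-H_k\|\big).$$
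The block sums of the last term tend to zero a.s.

Take $\eta=1/(32\|A\|^2)$, so that $2\eta\|U_k\|_F^2/u_k\le d_k/2$. By (13) and Young's inequality, $\langle U_k,\Sigma_k-H_k\rangle\le d_k/2+Cu_k\|\Sigma_k-H_k\|^2$. Therefore
$$\langle U_k,Y_k\rangle\le-d_k+\Big(\langle U_k,Y_k-\Sigma_k\rangle-2\eta\frac{\|U_k\|_F^2}{u_k}\Big)+Cu_k\|\Sigma_k-H_k\|^2 .$$
By Lemma 6.2 and (12), there are random $\omega_j\ge0$ with $\omega_j\to0$ a.s. such that
$$V_t-V_{s-1}\le-\sum_{k=s}^td_k+\omega_j\qquad\text{for all }s\le t\text{ in }\Lambda_j. \tag{14}$$

Let $V^*=\log(1+\|\hat r\|^2)$. We have $|V_k-\log(1+\|r_k\|^2)|\le2\|H_{k+1}-I\|$ and $\|r_k\|^2=\|\hat r\|^2+\|A(x_k-\hat x)\|^2$. It thus suffices to show that $\limsup V_k\le V^*$.

Fix $\kappa>0$. If $k$ is large and $V_{k-1}\ge V^*+\kappa$, then
$$\|A(x_{k-1}-\hat x)\|^2\ge(1-e^{-\kappa/2})(1+\|r_{k-1}\|^2).$$
Now $A^\top r_{k-1}=A^\top A(x_{k-1}-\hat x)$, $A$ has full rank, and $H_k\to I$. It follows that $d_k\ge c_\kappa\lambda_{\min}(G_k)$ for such $k$, with a constant $c_\kappa>0$.

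On the event in the theorem, there is $\mu>0$ such that, for large $j$, $\sum_{\Lambda_j}\lambda_{\min}(G_k)\ge\mu$ and $\omega_j\le\min(\kappa,c_\kappa\mu/2)$. Apply (14), distinguishing whether or not $V_{k-1}<V^*+\kappa$ for some $k\in\Lambda_j$. This yields
$$V_{k_j}\le\max\{V^*+2\kappa,\ V_{k_{j-1}}-c_\kappa\mu/2\}.$$
Hence $V_{k_j}\le V^*+2\kappa$ eventually. By (14) again, $V_k\le V^*+3\kappa$ eventually. Since $\kappa$ is arbitrary, the proof is complete. ∎

### 6.3 Proof of Theorem 3.3

Theorem 3.2 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Assume (iii).

*Step 1: finitely many safe problems determine the sketch.* A full-rank problem and a unit vector $v\in\mathbb R^n$ define the functional $L(N)=v^\top A^\top N\hat r$ on symmetric matrices. It vanishes at $I$.

Let $N$ be symmetric and not a multiple of $I$. The map $(A,b)\mapsto\det(A^\top A)A^\top N\hat r$ is polynomial. To see that it is nonzero, choose $y\ne0$ that is not an eigenvector of $N$. Take $b=-y$ and a full-rank $A$ whose range lies in $y^\perp$ and contains the projection of $Ny$ onto $y^\perp$. Then $\hat r=y$ and $A^\top Ny\ne0$. The zero set of the map is thus null, so some safe problem has $A^\top N\hat r\neq0$.

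Consequently there are finitely many safe problems and unit vectors whose functionals $L_1,\dots,L_d$ have common kernel $\mathbb RI$. Every symmetric $N$ then satisfies $\|N-cI\|\le C\sum_i|L_i(N)|$ for some scalar $c$. Suppose $N=Y-Y'$, with $Y$ and $Y'$ singular and positive semidefinite. Weyl's inequality gives
$$|c|=|\lambda_{\min}(Y)-\lambda_{\min}(Y'+cI)|\le\|N-cI\|.$$
Hence, also taking $Y'=0$,
$$\|Y-Y'\|\le C\sum_i|L_i(Y-Y')|,\qquad\operatorname{tr}Y\le C\sum_i|L_i(Y)|. \tag{15}$$
These bounds apply to the sketches because $\ell<m$.

We run the $d$ problems with the same sketches. In problem $i$, write $\nabla_k=A^\top Y_kr_{k-1}$. For any admissible gains, safety gives $r_k\to\hat r$ a.s., and therefore
$$v^\top\nabla_k=L_i(Y_k)+o(1)R_k. \tag{16}$$

*Step 2: (S1) holds and $u_k\to0$.* Suppose $\sum a_k<\infty$. Choose a safe problem for which no $1/a_k$ is an eigenvalue of $A^\top A$; this excludes only a null set. Take $G_k=a_kI$ and $x_0\ne\hat x$. Then
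$$\sup_k\|r_k\|\le\|r_0\|\prod_k(1+\|A\|^2a_kR_k),$$
and the right side is integrable. Dominated convergence gives $\mathbb Ex_k\to\hat x$. But $\mathbb Ex_k-\hat x=\prod_{i\le k}(I-a_iA^\top A)(x_0-\hat x)$ has a nonzero limit. This contradiction proves (S1).

Next take $G_k=u_kI$ in the $d$ problems. The increments of $x_k$ tend to zero, so (15) and (16) give $u_kR_k=o(1+u_kR_k)$ a.s. Thus $u_kR_k\to0$ a.s., and $u_k\to0$. In particular, the natural blocks have bounded sums $\sum_{\Lambda_j}a_k$.

*Step 3: (S3) holds.* Let $g$ be as in (4). Put $h_k=\max(a_k,g_k)$ and $T_j=\sum_{\Lambda_j}h_kR_k$. Use the admissible gains $h_kI$ and sum (1) over a block. By (16),
$$\sum_{\Lambda_j}h_kL_i(Y_k)=o(1+T_j)\quad\text{a.s.}$$
Let primes denote an independent copy of the sketches, and put $N_j=1+T_j+T_j'$. The second Borel–Cantelli lemma gives, for all $\varepsilon>0$,
$$\sum_j\mathbb P\Big(\Big|\sum_{\Lambda_j}h_kL_i(Y_k-Y_k')\Big|>\varepsilon N_j\Big)<\infty. \tag{17}$$
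Exchanging $Y_k$ and $Y_k'$ changes neither the joint law nor $N_j$. So we may insert independent fair signs in the inner sum.

Let $0\le f_k\le h_k$ be deterministic. By (15), each entry of $f_k(Y_k-Y_k')$ equals $C\sum_ic_{ik}h_kL_i(Y_k-Y_k')$, where the $c_{ik}\in[-1,1]$ are functions of $(Y_k,Y_k')$. Apply the contraction inequality conditionally on both sequences of sketches, and then remove the signs. From (17) we get, for all $\varepsilon>0$,
$$\sum_j\mathbb P\Big(\Big\|\sum_{\Lambda_j}f_k(Z_k-Z_k')\Big\|>\varepsilon N_j\Big)<\infty. \tag{18}$$

The means $\mathbb ET_j'$ are bounded. Also $\mathbb E\|\sum_{\Lambda_j}f_kZ_k'\|\to0$, as one sees by truncating at a fixed level and using $\sum_{\Lambda_j}f_k\le C$ and $\sum_{\Lambda_j}f_k^2\to0$. Hence there is $C_1$, independent of $\varepsilon$, such that
$$\Big\{T_j'\le C_1,\ \Big\|\sum_{\Lambda_j}f_kZ_k'\Big\|\le\varepsilon\Big\}$$
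has probability at least $1/2$ for large $j$. This event is independent of $\{\|\sum_{\Lambda_j}f_kZ_k\|>\varepsilon(2+C_1+T_j)\}$, and the two together imply the event in (18). By the first Borel–Cantelli lemma,
$$\sum_{\Lambda_j}f_kZ_k=o(1+T_j)\quad\text{a.s.}$$
With $f=h$, taking traces gives $T_j-m\sum_{\Lambda_j}h_k=o(1+T_j)$, so $T_j$ is a.s. bounded. With $f=g$, we now obtain (4).

*Step 4: (S2) holds.* We choose gains that store the squared increments of one coordinate of the error in a second coordinate, through a discrete form of Itô's formula. In problem $i$, take a unit vector $v'\perp v$, and set
$$p_k=v^\top(x_k-\hat x),\qquad q_k=v'^\top(x_k-\hat x).$$
Let $\bar p_k$ be $p_k$ clipped to $[-1,1]$, and define
$$w_k=v+\bar p_{k-1}v',\qquad G_k=a_kI+\tfrac12(u_k-a_k)w_kw_k^\top .$$
These gains are admissible, since $\|w_k\|^2\le2$. Thus $p_k,q_k\to0$ a.s., and eventually $\bar p_k=p_k$. From then on, with $\Delta$ denoting the backward difference, (1) gives
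$$\Delta q_k=p_{k-1}\Delta p_k+a_k(p_{k-1}v-v')^\top\nabla_k .$$
Consequently
$$(\Delta p_k)^2=\Delta(p_k^2-2q_k)+2a_k(p_{k-1}v-v')^\top\nabla_k .$$
Sum over $\Lambda_j$. The first term on the right telescopes to $o(1)$. The second equals $-2a_kv'^\top A^\top Z_k\hat r+o(1)a_kR_k$, and its block sum tends to zero by (4) with $g=a$. Therefore $\sum_{\Lambda_j}(\Delta p_k)^2\to0$ a.s.

On the other hand, $w_k\to v$, so $-\Delta p_k=\frac12(a_k+u_k)\big(L_i(Y_k)+o(1)R_k\big)$. It follows that
$$\sum_{\Lambda_j}u_k^2L_i(Y_k)^2=o\Big(1+\sum_{\Lambda_j}u_k^2R_k^2\Big)\quad\text{a.s.}$$
Summing over $i$ and using (15) gives (3). ∎

### 6.4 Proof of Corollary 3.4

In both parts, (5) is necessary by (7). We use repeatedly that $k\ge j$ on $\Lambda_j$.

*(i) Sufficiency.* Each entry of $Z$ satisfies $\mathbb Ee^{t[Z]}\le e^{Ct^2}$ for small $|t|$. For $g\in\mathcal T_j$ we have $\max g_k\le u_j$ and $\sum g_k^2\le u_j$. Chernoff's bound with parameter $t/u_j$, for a small $t>0$, gives
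$$\mathbb P\Big(\Big|\sum g_k[Z_k]\Big|>\varepsilon\Big)\le2e^{-c_\varepsilon/u_j}$$
with $c_\varepsilon>0$. This is summable because $u_j\log j\to0$, so (S3) holds.

Almost surely, $R_k\le(2/c)\log k$ eventually. Put $\xi_k=u_k^2R_k^2\,\mathbb I\{R_k\le(2/c)\log k\}$. For large $j$ and $k\in\Lambda_j$, we have $\xi_k/u_j\le cR_k/2$. The inequality $e^x\le1+xe^x$ then gives $\mathbb Ee^{\xi_k/u_j}\le1+Cu_k^2/u_j$. By (5),
$$\mathbb P\Big(\sum_{\Lambda_j}\xi_k>\varepsilon\Big)\le e^{-(\varepsilon-o(1))/u_j},$$
which is summable. This proves (3).

*(i) Necessity.* Some entry of $Z$ is not a.s. zero, because $Y$ is singular. Apply Lemma 6.1 to this entry, with a fixed $\eta$, $\varepsilon=1/4$ and arbitrarily small $\delta$. Since $\sum_{\Lambda_j}u_k\ge1$, the set $\Lambda_j\setminus D_j$ is nonempty for large $j$. By monotonicity, $\theta_j\le1/(2\eta u_{k_j})$. Hence $\sum_j\exp(-\gamma/u_{k_j})<\infty$ for every $\gamma>0$.

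The terms of this series are nonincreasing, so they are $O(1/j)$. It follows that $u_{k_j}\log j\to0$. For $k\in\Lambda_{j+1}$, condition (5) gives $ku_k^2\le\sum_{i\le k}u_i^2\le Cj$. Therefore
$$u_k\log k\le u_{k_j}\log(Cj)+2u_k\log(1/u_k)\to0 .$$

*(ii) Necessity.* By (3), $R_k/k^s\to0$ a.s. Hence $\sum_k\mathbb P(R>k^s)<\infty$, which means $\mathbb ER^{1/s}<\infty$.

*(ii) Sufficiency.* Put $p=1/s$, $\chi_k=\mathbb I\{R_k\le k^s\}$ and $\psi_k=\chi_ku_kR_k$. Then $\sum\mathbb P(\chi_k=0)<\infty$. For every $q>p$,
$$\sum_k\mathbb E\psi_k^q\le C\,\mathbb E\Big(R^q\sum_{k\ge\max(1,R^p)}k^{-q/p}\Big)\le C(1+\mathbb ER^p). \tag{19}$$
Apply Rosenthal's inequality on $\Lambda_j$ to two families.

- For $\xi_k=g_k\chi_k[Y_k]$ with $g\in\mathcal T_j$, we have $|\xi_k|\le\psi_k$. The sum $\sum_{\Lambda_j}\mathbb E\xi_k^2$ has a bound summable in $j$ if $p<2$, and is $O(j^{-s})$ if $p\ge2$. Both bounds are uniform in $g$.
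- For $\xi_k=\psi_k^2$, the sum $\sum_{\Lambda_j}\mathbb E\xi_k^2$ is summable in $j$ if $p<4$, and is $O(j^{-2s})$ by (5) if $p\ge4$.

For large $q$, these estimates and (19) give summable bounds on the $q$-th moments of the centered block sums.

It remains to check the means. Uniformly in $g\in\mathcal T_j$, we have $\sum g_k(\mathbb E\chi_kY_k-I)\to0$. Also $\sum_{\Lambda_j}\mathbb E\psi_k^2\to0$, by (19) if $p<2$ and by (5) otherwise. Markov's inequality now gives (S2) and (S3). ∎

### 6.5 Proof of Proposition 3.5

We interleave long and short steps. A rare value of the sketch is averaged out on the short steps but eventually never occurs on the long ones. The gains turn this discrepancy into a steady drift.

*The sketch.* Take integers $3\le L_1<L_2<\cdots$ and put
$$\tau_j=2^{-L_j},\qquad s_j=L_j^2\tau_j^{-3},\qquad\mu_j=\tau_j^2/L_j,\qquad z=(1,0,1)^\top .$$
Let $W=\sqrt{s_j}\,z$ with probability $\tau_j/s_j$, and call this value atom $j$. Since $\sum\tau_j\le1/4$, the matrix $I-\sum_j\tau_jzz^\top$ is positive definite. Put the remaining probability on suitable multiples of three orthonormal eigenvectors of this matrix, so that $\mathbb EY=I$. For $0<p<4/3$,
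$$\mathbb ER^p\le C+C\sum_jL_j^{2p-2}\tau_j^{4-3p}<\infty .$$

*The bounds.* Block $\Lambda_j$ consists of $L_j\tau_j^{-4}$ rounds. Each round is one long step with $u_k=\mu_j$, followed by $s_j^2$ short steps with $u_k=\mu_j/s_j^2$. Within the block, the $u_k$ of each kind sum to $\tau_j^{-2}$. Set $a_k=\tau_j^2u_k/2$. Then (S1) holds and the $\Lambda_j$ are the natural blocks.

With $s_0=0$, choose the $L_j$ to grow so fast that
$$L_j\ge j^2(1+s_{j-1}^2),\qquad\sum_{i>j}\tau_i\le\frac{\tau_j}{j^2|\Lambda_j|}.$$
For $k\in\Lambda_j$, let $\chi_k=0$ if $W_k$ is an atom of index greater than $j$, or is atom $j$ on a long step. Otherwise let $\chi_k=1$. Then
$$\sum_{\Lambda_j}\mathbb P(\chi_k=0)\le\frac1{L_j}+\frac1{j^2},\qquad\sum_{\Lambda_j}u_k^2\,\mathbb E\chi_kR_k^2\le\frac{C(1+s_{j-1}^2)}{L_j}. \tag{20}$$
Both bounds are summable. Moreover $\mathbb E\chi_kY_k=I-t_kzz^\top$, where $t_k=\tau_j(1+o(1))$ on long steps and $t_k=o(\tau_j)$ on short steps. Markov's and Chebyshev's inequalities give (S2) and (S3).

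*The gains.* Write $x=(p,q)^\top$ and take the problem with $Ax-b=(p,q,1)^\top$, so that $\hat x=0$. Let $\sigma_k=1$ on long steps and $\sigma_k=-1$ on short steps. For $k\in\Lambda_j$, define the admissible gains
$$G_k=a_kI+\tfrac14u_kw_kw_k^\top,\qquad w_k=(1,\sigma_k\tau_j)^\top .$$
If $\nabla_k^{(1)},\nabla_k^{(2)}$ are the coordinates of $\nabla_k=A^\top Y_kr_{k-1}$, then
$$\Delta q_k=-\tfrac34\tau_j^2u_k\nabla_k^{(2)}-\tfrac14\tau_j\sigma_ku_k\nabla_k^{(1)} .$$
The conditional mean of $\chi_k\nabla_k$ is $\big(p_{k-1}-t_k(1+p_{k-1}),\ q_{k-1}\big)^\top$.

Work on the event $\{x_k\to0\}$. By (20), eventually $\chi_k=1$. Also by (20), the martingale part of $\sum_k\chi_k\Delta q_k$ has summable conditional variances on this event, so it converges a.s. there. Hence
$$q_{k_j}-q_{k_{j-1}}=-\tfrac34\tau_j^2\sum_{\Lambda_j}u_kq_{k-1}-\tfrac14\tau_j\sum_{\Lambda_j}\sigma_ku_kp_{k-1}+\tfrac14\tau_j\sum_{\Lambda_j}\sigma_ku_kt_k(1+p_{k-1})+o(1).$$
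The first term tends to $0$ and the third to $1/4$.

For the second term, the partial sums of $\sigma_ku_k$ over $\Lambda_j$ lie in $[0,\mu_j]$ and end at $0$. Summation by parts gives, for large $j$,
$$\Big|\sum_{\Lambda_j}\sigma_ku_kp_{k-1}\Big|\le\mu_j\sum_{\Lambda_j}|\Delta p_k|\le C\mu_j\sum_{\Lambda_j}u_kR_k .$$
The right side has expectation $O(1/L_j)$, which is summable, so it tends to zero a.s.

Thus $q_{k_j}-q_{k_{j-1}}\to1/4$ a.s. on an event where $q_k\to0$. That event must have probability zero. ∎

## References

1. M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.
2. P. Billingsley. *Probability and Measure*, 3rd ed. Wiley, 1995.
3. J. Chung, M. Chung, J. T. Slagel and L. Tenorio. Stochastic Newton and quasi-Newton methods for large linear least-squares problems. arXiv:1702.07367, 2017.
4. A. Godichon-Baggioni and P. Tarrago. Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370, 2023.
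5. N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
6. R. L. Karandikar, B. V. Rao and M. Vidyasagar. Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343, 2025.
7. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
8. R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. arXiv:2006.02745, 2020.
9. G. Li. Almost sure convergence of stochastic approximation procedures. *Statistica Sinica* 4:361–372, 1994.
10. S. V. Nagaev. On necessary and sufficient conditions for the strong law of large numbers. *Theory Probab. Appl.* 17, 1972.
11. H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580, 2026.
12. H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8:273–303, 1970.
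13. P. Sunehag, J. Trumpf, S. V. N. Vishwanathan and N. N. Schraudolph. Variable metric stochastic approximation theory. arXiv:0908.3529, 2009.
14. I.-J. Wang, E. K. P. Chong and S. R. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.* 28:784–801, 1996.
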